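# A critical fuzzifier for fuzzy subspace clustering (FSC) of high dimensional mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the global minimizers of the fuzzy subspace clustering (FSC) objective recover the true clusters. The data are $n$ samples from a fixed number $K$ of classes in dimension $d\to\infty$. Within each class the coordinates are independent and sub-Gaussian, with bounded densities. The answer changes at the fuzzifier $\alpha=3$. Suppose that $n\gg d\ln^2d$ and that the regularization constant is negligible, and let $\Delta$ be the squared separation of the classes in centers and rescaled weights. For $\alpha<3$, the classes are recovered if $\Delta\gg d^{(3-\alpha)/2}$ and are not recovered if $\Delta\ll d^{(3-\alpha)/2}$. This holds for every fixed number $k\ge K$ of requested clusters, because surplus clusters become negligible. For $\alpha>3$, the condition $\Delta\to\infty$ suffices when $k=K$, and recovery fails when $k>K$. For $\alpha<3$ and sparse subspaces, under a mild condition on the density peak, we find the exact constant in the threshold. We also find the rate at which the FSC iteration with $k=2$ and $\alpha<3$ contracts a thin slab of uniform noise.

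*Keywords:* Subspace clustering; Feature weighting; Fuzzifier; Consistency; Phase transition

## 1. Introduction

In high dimensional data, a cluster is often visible in only a few dimensions, and these dimensions vary from one cluster to another [1]. The fuzzy subspace clustering (FSC) algorithm [2] looks for such clusters by learning a weight for each pair of a cluster and a dimension. The weights enter the objective through a power $\alpha>1$, called the fuzzifier. Without its regularization term, the same objective is used by Chan et al. [3] and, for $\alpha=2$, by Minkowski weighted $k$-means with exponent 2 [4].

Gan and Wu [5] proved a convergence theorem for FSC. They identified the number of clusters $k$ and the fuzzifier as the two choices facing a user, recommended $\alpha$ near 2, and studied the rate of convergence by experiment. Their theorem does not say whether minimizing the objective finds the clusters. Later theory describes the objective and the weights in terms of within-cluster dispersions [6], or proves convergence to population minimizers in fixed dimension [7], following Pollard [8]. Lederman et al. [9] study spurious fixed points of unweighted $k$-means in high dimension. Thresholds are also known for the exponent of fuzzy $c$-means [10], but that exponent acts on memberships rather than on dimensions.

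In this paper we show that the two choices are linked, and that $\alpha=3$ is critical for both. We consider a fixed number $K$ of classes with independent, sub-Gaussian coordinates of bounded density, and we let $d\to\infty$. Under explicit conditions on the sample size and the regularization constant, global and near-global minimizers behave as follows.

1. For $\alpha<3$, recovery has a threshold at squared separation of order $d^{(3-\alpha)/2}$. Above it, any fixed $k\ge K$ gives the true classes, so $K$ need not be known. If all separations are below it, almost all points fall in one cluster (Theorem 8).
2. For $\alpha>3$ and enough samples, the required separation does not depend on $d$. However, all $k$ clusters have substantial size, so $k$ must be correct (Theorem 8).
3. For $\alpha<3$ and sparse subspaces (Definition 9), FSC acts as a penalized method with an explicit price per cluster. Each surplus cluster is a thin slab that puts a universal weight on one dimension. This weight is $1/2$ when $\alpha=2$, even on pure noise (Theorem 11).

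For the synthetic data model of Ref. [5], with subspaces whose sizes and differences are of order $d^\gamma$, $0<\gamma<1$, the fuzzifiers that work without knowledge of $K$ thus form the window $3-2\gamma<\alpha<3$, up to its endpoints. Theorem 13 shows, for uniform noise and a thin initial slab, that the iteration itself produces the slabs of item 3.

Three earlier ideas are related to ours. Rousseau and Mengersen [11] found that a prior parameter decides whether surplus components of a Bayesian mixture become empty. DP-means [12] charges a price per cluster by design, whereas here the price arises without a prior or a penalty. Our use of a spectral norm to control all subsets of the data at once follows Kumar and Kannan [13].

## 2. The FSC algorithm

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, and let $A_1,\dots,A_k$ be a partition of $\{1,\dots,n\}$ into nonempty clusters. The FSC objective is

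$$E_{\alpha,\varepsilon}=\sum_{j=1}^k\sum_{h=1}^d w_{jh}^\alpha\Big(\varepsilon+\sum_{i\in A_j}(x_{ih}-z_{jh})^2\Big),\qquad w_{jh}\ge0,\quad \sum_hw_{jh}=1. \tag{1}$$

We take $0\le\varepsilon\le1$. Most experiments in Ref. [5] use $\varepsilon=0$.

It is convenient to multiply the weights by $d$. A *prototype* is a pair $\theta=(\omega,\mathbf z)$ with $\omega_h\ge0$ and $\sum_h\omega_h=d$. It is *$T$-bounded* if $\max_h\omega_h\le T$. Put

$$\varphi_\theta(\mathbf x)=\sum_h\omega_h^\alpha(x_h-z_h)^2,\qquad \varphi(A,\theta)=\frac1n\sum_{i\in A}\varphi_\theta(\mathbf x_i).$$

With $\omega_{jh}=dw_{jh}$, we have

$$\frac{d^\alpha}{n}E_{\alpha,\varepsilon}=\sum_j\Big(\varphi(A_j,\theta_j)+\frac\varepsilon n\sum_h\omega_{jh}^\alpha\Big). \tag{2}$$

Let $m(A)=|A|/n$ be the *mass* of $A$, and let $v_h(A)$ be the empirical variance of coordinate $h$ on $A$. Write

$$\beta=\frac1{\alpha-1},\qquad \mathcal M(v)=\Big(\frac1d\sum_hv_h^{-\beta}\Big)^{-1/\beta}.$$

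The optimal prototype of a cluster $A$ has the mean of $A$ as its center and has $\omega_h\propto(v_h+\varepsilon/|A|)^{-\beta}$ [5]. In particular,

$$\Psi(A):=\min_\theta\varphi(A,\theta)=m(A)\,d\,\mathcal M(v(A)),\quad\text{attained at }\omega_h=(\mathcal M(v)/v_h)^\beta. \tag{3}$$

If some variance vanishes, then $\Psi(A)=0$.

An FSC iteration computes the optimal prototypes and then assigns each point to its cheapest prototype. We leave tied points in place and stop when the partition does not change.

Let $J$ be the value of (2) for a partition with its optimal prototypes, and let $J^*$ be the minimum of $J$. The iteration never increases $J$. If the points are distributed among at most $k$ prototypes, then $J^*$ is at most the resulting value of (2) plus $k\varepsilon d/n$, because missing clusters can be supplied as singletons. We use this without further comment.

A short calculation shows where the number 3 comes from. Cut a slab of mass $m$ from a uniform cube with unit variances. The slab has variances $(m^2,1,\dots,1)$. While $1\ll m^{-2\beta}\ll d$, Eq. (3) gives

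$$md-\Psi\approx(\alpha-1)\,m^{1-2\beta},\qquad 1-2\beta=\frac{\alpha-3}{\alpha-1}.$$

For $\alpha<3$, a thinner slab saves more although it holds fewer points. This continues until $m$ is of order $\tau$, where the saving is of order $\Lambda$, with

$$\tau=d^{-(\alpha-1)/2},\qquad \Lambda=\max\{1,\,d^{(3-\alpha)/2}\}. \tag{4}$$

Note that $\tau^{-2\beta}=d^\alpha\tau^2=d$, and that $\Lambda=d\tau$ when $\alpha<3$. The main task below is to show that no subset of a sample does essentially better than such a slab.

## 3. Two uniform inequalities

We use two published results. The first is due to Latała [14].

**Theorem 1.** *There is an absolute constant $C$ such that every random matrix $Y$ with independent centered entries satisfies*

$$\mathbb E\|Y\|\le C\Big[\max_i\Big(\sum_h\mathbb EY_{ih}^2\Big)^{1/2}+\max_h\Big(\sum_i\mathbb EY_{ih}^2\Big)^{1/2}+\Big(\sum_{i,h}\mathbb EY_{ih}^4\Big)^{1/4}\Big].$$

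The second combines the two relative deviation inequalities of Vapnik and Chervonenkis; see Ref. [15, Theorem 5.1].

**Theorem 2.** *Let $P_n$ be the empirical measure of $n$ independent samples from $P$. Let $\mathcal F$ be a class of sets that cuts out at most $N$ subsets of any $2n$ points. With probability at least $1-\delta$,*

$$\big|\sqrt{P_n(S)}-\sqrt{P(S)}\big|\le2\sqrt{\ln(8N/\delta)/n}\qquad\text{for all }S\in\mathcal F.$$

## 4. Consistency of FSC

We first describe the data. Fix $\alpha$, integers $k\ge K$, positive class probabilities $p_1,\dots,p_K$, and constants $B,c_0>0$. Let $d\to\infty$ with $n\ge d^{c_0}$. The points are independent, and each belongs to class $a$ with probability $p_a$. Given the class $a$, the coordinates are independent, coordinate $h$ has a density $f_{ah}\le B$, and $\mathbb E_a\exp(x_h^2/B)\le2$. The densities may depend on $d$.

The means $\mu_{ah}$ are then bounded, and the variances $\sigma_{ah}^2$ lie in $[1/(12B^2),B]$. The letters $c,C$ denote positive constants that depend only on the fixed parameters and on any displayed subscripts.

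Let $G_a$ be the set of sample points of class $a$, and let $m_a(A)=m(A\cap G_a)$. The optimal population prototype of class $a$ is $\theta_a^*=(\omega_a^*,\mu_a)$, where

$$F_a=\mathcal M(\sigma_a^2),\qquad \omega^*_{ah}=(F_a/\sigma_{ah}^2)^\beta.$$

These numbers lie in $[c,C]$. We measure separation by

$$\Delta_{ab}=\|\mu_a-\mu_b\|^2+\|\omega_a^*-\omega_b^*\|^2,\qquad \Delta=\min_{a\ne b}\Delta_{ab}.$$

Put $L=\ln^2(nd)$ and $R_0=1+dL/n$. When $\alpha<3$ we shall assume

$$n\tau/L\to\infty,\qquad \varepsilon=o(n\tau^3). \tag{5}$$

The first condition gives $R_0=o(\Lambda)$. It allows $n$ to be much smaller than $d$.

**Definition 3.** A sequence of partitions is *near-optimal* if $J\le J^*+o(\Lambda)$. A *grouping* $\mathcal P$ is a partition of the set of classes. The partitions *realize* $\mathcal P$ if, for each group $I\in\mathcal P$, some cluster differs from $\bigcup_{a\in I}G_a$ in $o(n)$ points. They *recover the classes* if they realize the grouping $\mathcal P_0$ into singletons.

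Global minimizers are near-optimal. A limiting statement holds *with high probability* if there are events, with probabilities tending to one, such that it holds for every sequence of data sets in these events.

We compare all costs with those of the class prototypes. Define

$$Q(A)=\sum_a\varphi(A\cap G_a,\theta_a^*),\qquad g(A)=Q(A)-\Psi(A),$$

$$D_a(\theta)=\mathbb E_a\varphi_\theta-dF_a\ \ge0,\qquad D(A,\theta)=\sum_am_a(A)D_a(\theta).$$

We call $g(A)$ the *gain* of $A$. The function $Q$ is additive, and we write $Q$ for its value on the whole sample. For $i\in G_a$, let $\mathbf y_i\in\mathbb R^{2d}$ have the entries $x_{ih}-\mu_{ah}$ and $(x_{ih}-\mu_{ah})^2-\sigma_{ah}^2$.

The next four propositions are proved in Appendix A.

**Proposition 4.** *Let $R/R_0\to\infty$ and $R=o(d)$. With high probability the sample is* regular, *meaning that:*

(R1) $n^{-1}\sum_i\langle\mathbf b,\mathbf y_i\rangle^2\le R\|\mathbf b\|^2$ *for all $\mathbf b$.*

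(R2) $|\sqrt{P_n(S)}-\sqrt{P(S)}|\le C\sqrt{L/n}$ *for all sets $S=\{\sum_{h\in H}(s_hx_h^2+t_hx_h)\le t_0\}$ with $|H|\le\lfloor\log_2n\rfloor+3$.*

(R3) *No two points agree in any coordinate, $m(G_a)\to p_a$, $\|n^{-1}\sum_{i\in G_a}\mathbf y_i\|_\infty\to0$, and $\max_hn^{-1}\sum_ix_{ih}^4\le C$.*

By the Cauchy–Schwarz inequality, (R1) implies

$$\Big\|\frac1n\sum_{i\in A}\mathbf y_i\Big\|\le\sqrt{R\,m(A)}\qquad\text{for all }A. \tag{6}$$

**Proposition 5.** *For a regular sample, every set $A$ and every $T$-bounded prototype $\theta$,*

$$|\varphi(A,\theta)-Q(A)-D(A,\theta)|\le C_T\sqrt{R\,D(A,\theta)}, \tag{7a}$$

$$Q(A)=d\sum_am_a(A)F_a+O\big(\sqrt{m(A)dR}\big), \tag{7b}$$

$$D_a(\theta)+D_b(\theta)\ge c_T\Delta_{ab},\qquad D_b(\theta_a^*)\le C\Delta_{ab}. \tag{7c}$$

**Proposition 6.** *For a regular sample and large $d$, every set $A$ of mass $m>0$ satisfies*

$$g(A)\le C\big(R+\min\{md,\,m^{1-2\beta}\}\big)\le C(R+\Lambda). \tag{8}$$

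*For fixed $\kappa>0$ and large $d$, the optimal prototype of every set of mass at least $\kappa$ is $C_\kappa$-bounded.*

**Proposition 7.** *Let $\alpha>3$, $n/(dL)\to\infty$ and $m_d\to0$. With high probability, $g(A)\le o(1)$ uniformly over all sets of mass at most $m_d$.*

We can now prove the first main result.

**Theorem 8** (*Critical fuzzifier*). *In the above model, let $k\ge K\ge2$. With high probability, near-optimal partitions have the following properties.*

(a) *Let $\alpha<3$ and assume (5). If $\Delta/\Lambda\to\infty$, they recover the classes. If $\Delta/\Lambda\to0$, all but $o(n)$ points lie in $K-1$ clusters. If $\max_{a,b}\Delta_{ab}/\Lambda\to0$, all but $o(n)$ points lie in one cluster.*

(b) *Let $\alpha\ge3$ and $k=K$. If $\Delta/R_0\to\infty$, they recover the classes.*

(c) *Let $\alpha>3$ and $n/(dL)\to\infty$, and fix any sequence $m_d\to0$. Then all $k$ clusters have mass greater than $m_d$ for large $d$. In particular, recovery fails if $k>K$.*

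*When the classes are recovered and cluster $j$ corresponds to class $a$, both $\max_h|z_{jh}-\mu_{ah}|$ and $\max_h|dw_{jh}-\omega_{ah}^*|$ tend to zero.*

**Proof.** Choose $R$ as in Proposition 4, with $R=o(\Lambda)$ in (a), $R=o(\Delta)$ in (b), and $m_dR^2\to0$ in (c). Fix regular samples. It suffices to argue along subsequences on which all $m_a(A_j)$ converge. Call a cluster *large* if its limiting mass is positive, and *small* otherwise. Let $r$ be the number of large clusters. Their optimal prototypes $\theta_j$ are bounded by Proposition 6.

Giving each class its own prototype shows that $J^*\le Q+O(R)$. By (8), every cluster satisfies $\varphi(A_j,\theta_j)\ge Q(A_j)-C(R+\Lambda)$. Hence every cluster also satisfies $\varphi(A_j,\theta_j)\le Q(A_j)+O(R+\Lambda)$, and (7a) gives

$$D(A_j,\theta_j)=O(R+\Lambda)\qquad\text{for every large cluster.} \tag{9}$$

*Step 1: well separated classes are not mixed.* Suppose that $R+\Lambda=o(\Delta)$. If $m_a(A_j)$ and $m_b(A_j)$ had positive limits for some $a\ne b$, then (7c) would contradict (9). So every large cluster consists of points of one class, up to $o(n)$ points. It follows that $r\ge K$, and that the classes are recovered if $r=K$. This proves (b).

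*Step 2: for $\alpha<3$, no large cluster is redundant.* Suppose that the classes can be divided into $K'$ groups with $\Delta_{ab}=o(\Lambda)$ inside each group. We claim that $r\le K'$.

Assume $r>K'$, and let $N$ be the union of the large clusters. By (7a), their total contribution to (2) is at least $Q(N)-O(R)$. By (R3), at least $n/2$ points of $N$ have $|x_{i1}|\le C$. Fix $\delta>0$ with $\delta^2\le F_a/2$ for all $a$ and $d$. By the pigeonhole principle, there is a set $A\subset N$ of mass of order $\tau$ whose first coordinates lie in an interval of length $2\delta\tau$.

Give $A$ the weights $\omega=(d,0,\dots,0)$, and let $z_1$ be the midpoint of this interval. By (5), the contribution of $A$ to (2) is at most

$$m(A)d^\alpha\delta^2\tau^2+\varepsilon d^\alpha/n=\delta^2m(A)d+o(\Lambda).$$

By (7b), this is at most $Q(A)-c\Lambda$.

Choose one class prototype from each of the $K'$ groups, and assign each point of $N\setminus A$ to the prototype of its group. By (7a) and (7c), this costs at most $Q(N\setminus A)+o(\Lambda)$. Keep the small clusters unchanged. We have used at most $k$ prototypes and lowered (2) by $c\Lambda-o(\Lambda)$. This contradicts near-optimality and proves the claim.

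Taking $K'=K$ and using Step 1 gives the first assertion of (a). Taking $K'=K-1$ and $K'=1$ gives the other two.

*Step 3: for $\alpha>3$, no cluster is negligible.* Suppose that a cluster $A$ has mass at most $m_d$. By Proposition 7, it contributes at least $Q(A)-o(1)$ to (2). For each class $a$, choose $j(a)$ such that $m_a(A_{j(a)})$ has a positive limit. By (9), $D_a(\theta_{j(a)})=O(R)$.

Move $A\cap G_a$ to cluster $j(a)$ without changing the prototypes. By (7a), the moved points now cost at most

$$Q(A)+O\big(m_dR+R\sqrt{m_d}\big)=Q(A)+o(1).$$

We have therefore freed one cluster at a cost of $o(1)$.

Take a cluster $A'$ of mass at least $1/k$, with prototype $(\omega,\mathbf z)$, and an index $h$ with $\omega_h\ge1$. Let $\delta$ be the mean of $|x_{ih}-z_h|$ over $A'$. The density bound and (R2) give $\delta\ge c$. Replace the prototype by two copies with $z_h$ changed to $z_h\pm\delta$, and give each point of $A'$ to the nearer copy. The cost falls by

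$$\frac{\omega_h^\alpha}{n}\sum_{i\in A'}\big(2\delta|x_{ih}-z_h|-\delta^2\big)=\omega_h^\alpha m(A')\delta^2\ge c.$$

The additional $\varepsilon$-term is $O(d/n)=o(1)$. Since $\Lambda=1$, this contradicts near-optimality and proves (c).

Finally, by (R3) and the Cauchy–Schwarz inequality, changing $G_a$ in $o(n)$ points changes its first two moments by $o(1)$, uniformly in $h$. The formula for the optimal prototype then gives the last assertion. $\square$

To find the constant in the threshold, we assume that most dimensions are noise. Let $f_h=\sum_ap_af_{ah}$ and $f_{\max}=\max_h\operatorname{ess\,sup}f_h$. Then $c\le f_{\max}\le B$.

**Definition 9.** The model is *sparse* if the following two conditions hold.

(i) For all but $o(d)$ indices $h$, all classes have the same mean and have variance 1 in coordinate $h$.

(ii) Some $f_h$ is at least $f_{\max}-o(1)$ on an interval whose length divided by $\tau$ tends to infinity.

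Condition (ii) only excludes density peaks too narrow to hold a slab.

Let $\alpha<3$, and put $\chi(u)=\sqrt u\,[1-(1+u^{-\beta})^{-1/\beta}]$ for $u>0$. In the variable $w=1/(1+u^\beta)$,

$$\chi=\Big(\frac{1-w}{w}\Big)^{(\alpha-1)/2}\big[1-(1-w)^{\alpha-1}\big].$$

Its derivative in $w$ has the sign of $(1+2w)(1-w)^{\alpha-1}-1$. The function $\ln[(1+2w)(1-w)^{\alpha-1}]$ is strictly concave, vanishes at $0$ with slope $3-\alpha$, and tends to $-\infty$ at $1$. Hence the equation

$$(1+2w)(1-w)^{\alpha-1}=1 \tag{10}$$

has exactly one root $w_\alpha$ in $(0,1)$, and $\chi$ has the unique maximizer $u_\alpha=((1-w_\alpha)/w_\alpha)^{\alpha-1}$. Define the *price*

$$\lambda=\sqrt{12}\,\chi(u_\alpha)\,f_{\max}\,d^{(3-\alpha)/2}. \tag{11}$$

We call a cluster a *sliver* if its mass is $(1+o(1))f_{\max}\sqrt{12u_\alpha}\,\tau$, one of its weights $w_{jh}$ tends to $w_\alpha$, and the others tend to zero uniformly. For $\alpha=2$ we have $w_\alpha=1/2$, $u_\alpha=1$ and $\lambda=f_{\max}\sqrt{3d}$.

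**Proposition 10.** *Let the model be sparse, let $\alpha<3$, and assume (5). Let the samples be regular with $R=o(\Lambda)$.*

(a) *Every sequence of sets satisfies $g(A)\le\lambda+o(\Lambda)$. If $g(A)\ge\lambda-o(\Lambda)$, then $A$ is a sliver.*

(b) *There are $k$ disjoint sets $A$ of mass $O(\tau)$, each with a prototype for which its contribution to (2) is $Q(A)-\lambda+o(\Lambda)$.*

The proof is in Appendix A. For a group $I$ of classes, let $p_I=\sum_{a\in I}p_a$, and let $v_I$ be the vector of coordinate variances of their mixture. The *loss* of a grouping is

$$\ell(\mathcal P)=\sum_{I\in\mathcal P}\min_\theta\sum_{a\in I}p_aD_a(\theta)=d\Big(\sum_{I\in\mathcal P}p_I\mathcal M(v_I)-\sum_ap_aF_a\Big).$$

Put $\Pi(\mathcal P)=\ell(\mathcal P)+\lambda|\mathcal P|$. This quantity does not involve $k$.

**Theorem 11** (*Sharp threshold*). *Let the model be sparse, let $k\ge K\ge1$ and $\alpha<3$, and assume (5). With high probability,*

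$$J^*=Q-k\lambda+\min_{\mathcal P}\Pi(\mathcal P)+o(\Lambda). \tag{12}$$

*Moreover, the following hold for every fixed $\eta>0$.*

(a) *If $\Pi(\mathcal P^*)\le\Pi(\mathcal P)-\eta\lambda$ for all $\mathcal P\ne\mathcal P^*$, then near-optimal partitions realize $\mathcal P^*$, and their other $k-|\mathcal P^*|$ clusters are slivers.*

(b) *If $\Pi(\mathcal P)\le\Pi(\mathcal P_0)-\eta\lambda$ for some $\mathcal P$, then near-optimal partitions put all but $o(n)$ points in $K-1$ clusters.*

**Proof.** Fix regular samples with $R=o(\Lambda)$. Let $\mathcal P$ minimize $\Pi$, so that $\ell(\mathcal P)\le K\lambda$. Take $k-|\mathcal P|$ of the sets in Proposition 10(b). Assign every remaining point to the optimal population prototype of its group. These prototypes are bounded, and the remaining mass of class $a$ tends to $p_a$. By (7a), we obtain the upper bound in (12).

Now take near-optimal partitions, and pass to a subsequence as in the proof of Theorem 8. Let $\bar D$ be the sum of $D(A_j,\theta_j)$ over the $r$ large clusters. The derivation of (9) applies and gives $\bar D=O(\Lambda)$. By (7a),

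$$J\ge Q+\bar D-\sum_{j\text{ small}}g(A_j)-o(\Lambda).$$

Assign each class $a$ independently to a random large cluster $j(a)$, with probabilities proportional to $m_a(A_j)$. This defines a random grouping $\mathcal P$ with $|\mathcal P|\le r$. By the definition of the loss,

$$\mathbb E\,\ell(\mathcal P)\le\mathbb E\sum_ap_aD_a(\theta_{j(a)})=(1+o(1))\bar D.$$

Consequently,

$$J-Q+k\lambda\ge\mathbb E\,\Pi(\mathcal P)+\lambda\,\mathbb E(r-|\mathcal P|)+\sum_{j\text{ small}}\big(\lambda-g(A_j)\big)-o(\Lambda). \tag{13}$$

The first term on the right is at least $\min\Pi$, and the second is nonnegative. Each term of the sum is at least $-o(\Lambda)$ by Proposition 10(a). This proves (12).

It also shows that all these bounds are tight up to $o(\Lambda)$. Thus every small cluster is a sliver, $\mathbb E\,\Pi(\mathcal P)=\min\Pi+o(\Lambda)$, and $|\mathcal P|=r$ with probability tending to one.

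In case (b), it follows that $\mathcal P\ne\mathcal P_0$ with probability tending to one. Hence $r\le K-1$.

In case (a), every assignment with positive limiting probability uses all large clusters and induces $\mathcal P^*$. Suppose that a class $a$ has positive limiting mass in two clusters $j$ and $j'$. Take such an assignment with $j(a)=j$. Some other class $b$ has $j(b)=j'$. Changing $j(a)$ to $j'$ gives another assignment with positive limiting probability, in which $a$ and $b$ now lie in the same group. The two assignments cannot both induce $\mathcal P^*$.

Each class therefore lies in one cluster, up to $o(n)$ points, and the partitions realize $\mathcal P^*$. $\square$

## 5. Evaluation of FSC on a synthetic model

We now apply these results to the type of data used in Ref. [5]. The statements in this section are asymptotic and do not rely on experiments.

### 5.1. Synthetic data

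In the generator of Refs. [1,5], each class has a set of cluster dimensions. Its coordinates are normal in these dimensions and uniform on a common interval in the others. Outliers form one more class, which has no cluster dimensions. We draw the labels independently with fixed probabilities and scale the uniform law to variance 1. The normal means are bounded, and the normal variances lie in a fixed compact subset of $(0,1)$.

Suppose that each class has $O(s)$ cluster dimensions, where $s=o(d)$. Suppose also that the sets of cluster dimensions of any two classes differ in at least $cs$ indices. Each $f_h$ is uniformly Lipschitz on the common interval and on the two remaining half-lines, so the model is sparse. Since $F_a=1+O(s/d)$, every $\Delta_{ab}$ with $a\neq b$ is of order $s$. Theorem 8 now gives the following.

**Corollary 12.** *In this model, let $K\ge2$, $s=d^\gamma$ with $0<\gamma<1$, $\varepsilon=0$ and $n/(dL)\to\infty$. With high probability, the global minimizers of the FSC objective behave as follows.*

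| Fuzzifier | $k=K$ | $k>K$ |
|---|---|---|
| $1<\alpha<3-2\gamma$ | one cluster holds $n-o(n)$ points | one cluster holds $n-o(n)$ points |
| $3-2\gamma<\alpha<3$ | classes recovered | classes recovered |
| $\alpha>3$ | classes recovered | classes not recovered |

Thus $\alpha=2$ needs on the order of $\sqrt d$ cluster dimensions, even with arbitrarily many samples.

For an exact constant, take two equally likely classes with disjoint sets of $s$ cluster dimensions. Let the normal coordinates have variance $\sigma^2$ and be centered at the midpoint of the interval. For $\alpha=2$, merging the two classes has loss

$$(1+o(1))\Big[s\Big(\frac1{\sigma^2}-1\Big)-2s\Big(\frac2{1+\sigma^2}-1\Big)\Big].$$

By Theorem 11, recovery has a sharp threshold where this loss equals $\lambda$, that is, at

$$s=\frac{\sigma^2(1+\sigma^2)}{2(1-\sigma^2)^2}\Big(\frac1{\sqrt{12}}+\frac1{\sigma\sqrt{2\pi}}\Big)\sqrt{3d}.$$

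### 5.2. Rate of convergence

The next theorem shows that slivers also attract the iteration. On uniform noise, each iteration multiplies the variance of a thin slab by about $\alpha/3$, until its width is of order $\tau$. The proof is in Appendix A.

**Theorem 13.** *Let the data be uniform on $[-\sqrt3,\sqrt3]^d$, with $n\ge dL$. Let $k=2$, $\varepsilon=0$ and $1<\alpha<3$. Start FSC from the cluster $\{i:|x_{i1}|\le\rho_0\}$ and its complement, where $\rho_0\to0$ and $\rho_0/\tau\to\infty$. Fix $0<\delta<w_\alpha$. With high probability, the weight of dimension 1 in the first cluster first reaches $w_\alpha-\delta$ after*

$$(1+o(1))\,\frac{2\ln(\rho_0/\tau)}{\ln(3/\alpha)} \tag{14}$$

*iterations. The final partition is near-optimal and consists of a sliver and its complement.*

If $\rho_0=d^{-o(1)}$, the number in (14) is asymptotic to $(\alpha-1)\ln d/\ln(3/\alpha)$.

## 6. Conclusions

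For the mixtures studied here, the fuzzifier determines which statistical problem FSC solves. Below 3, a cluster can always gain about $d^{(3-\alpha)/2}$ by becoming a thin slab, and this acts as a price on every real cluster. The price removes surplus clusters, but it also merges weakly separated classes. Above 3, the price disappears. Asymptotically, this favors a fuzzifier slightly below 3 when the number of classes is unknown. It also shows that a large weight is not in itself evidence of a cluster dimension.

Theorems 8 and 11 concern near-optimal partitions, and we have not shown that a randomly initialized run reaches one. We have also not treated growing $k$, dependent coordinates, large $\varepsilon$, or the case $\alpha=3$ with $k>K$.

## Appendix A. Proofs

### A.1. Proof of Proposition 4

Condition on the labels. The matrix with rows $\mathbf y_i$ consists of two $n\times d$ blocks. Each block has independent centered entries with bounded fourth moments. By Theorem 1, the expected norm of the matrix is $O(\sqrt{n+d})$. Since $nR/(n+d)\to\infty$, Markov's inequality gives (R1).

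Let $t=\lfloor\log_2n\rfloor+3$. For fixed $H$, the sets in (R2) are halfspaces in at most $2t$ features. By Sauer's lemma, the whole class cuts out at most $(d+1)^t(2n+1)^{2t+1}=e^{O(L)}$ subsets of $2n$ points. Theorem 2 with $\delta=1/d$ gives (R2).

The first assertion of (R3) holds almost surely. The others concern $O(d)$ averages of independent variables whose moments of each order are uniformly bounded. By the Marcinkiewicz–Zygmund and Markov inequalities, each average deviates from its mean by more than $n^{-1/4}$ with probability $O(n^{-q})$, for every fixed $q$. Since $n\ge d^{c_0}$, a union bound completes the proof. $\square$

### A.2. Proof of Proposition 5

We have $\sigma_{ah}^2(\omega_{ah}^*)^{\alpha-1}=F_a$ and $\sum_h(\omega_h-\omega_{ah}^*)=0$. Hence

$$D_a(\theta)=\sum_h\omega_h^\alpha(z_h-\mu_{ah})^2+\sum_h\sigma_{ah}^2\Big[\omega_h^\alpha-(\omega_{ah}^*)^\alpha-\alpha(\omega_{ah}^*)^{\alpha-1}(\omega_h-\omega_{ah}^*)\Big]. \tag{A.1}$$

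Since $0\le\omega_h\le T$ and $c\le\omega_{ah}^*\le C$, the bracket lies between $c_T(\omega_h-\omega_{ah}^*)^2$ and $C_T(\omega_h-\omega_{ah}^*)^2$.

For $i\in G_a$, expanding the squares gives

$$\varphi_\theta(\mathbf x_i)-\varphi_{\theta_a^*}(\mathbf x_i)=D_a(\theta)+\langle\mathbf b_a,\mathbf y_i\rangle,\qquad\|\mathbf b_a\|^2\le C_TD_a(\theta). \tag{A.2}$$

Here $\mathbf b_a$ has the entries $-2\omega_h^\alpha(z_h-\mu_{ah})$ and $\omega_h^\alpha-(\omega_{ah}^*)^\alpha$, and the norm bound follows from (A.1). Summing over each $A\cap G_a$ and applying (6) proves (7a).

Likewise, $\varphi_{\theta_a^*}(\mathbf x_i)=dF_a+\langle\mathbf b,\mathbf y_i\rangle$ with $\|\mathbf b\|^2=O(d)$. This proves (7b).

The second inequality in (7c) follows directly from (A.1). For the first, the brackets in $D_a(\theta)+D_b(\theta)$ control $\|\omega_a^*-\omega_b^*\|^2$ by the triangle inequality. If $\omega_h\ge\omega_{ah}^*/2$, the first sums in (A.1) contribute at least $c(\mu_{ah}-\mu_{bh})^2$ in coordinate $h$. Otherwise the bracket for class $a$ is at least $c_T$, which suffices because the means are bounded. $\square$

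### A.3. Proof of Proposition 6

We need two lemmas. In both, $m=m(A)$, $v_h=v_h(A)$ and $v_{\min}=\min_hv_h$. Call coordinate $h$ *thin* if $v_h<(12B)^{-2}$.

**Lemma 14.** *There is a constant $C_1$ such that, if $|A|\ge C_1L$, then*

$$m\le4\prod_{h\in H}6B\sqrt{v_h}\qquad\text{whenever }1\le|H|\le\lfloor\log_2n\rfloor+3. \tag{A.3}$$

*Consequently $v_{\min}\ge cm^2$, all variances except the smallest are at least $cm$, and at most $\log_2(4/m)$ coordinates are thin.*

**Proof.** Let $t=|H|$, and let $\mathbf z$ be the mean of $A$. By Markov's inequality, at least half of $A$ lies in

$$S=\Big\{\mathbf x:\sum_{h\in H}(x_h-z_h)^2/v_h\le2t\Big\}.$$

For large $C_1$, (R2) gives $P(S)\ge m/4$. A ball of radius $\sqrt{2t}$ in $\mathbb R^t$ has volume at most $(4\pi e)^{t/2}\le6^t$, and the joint density of the coordinates in $H$ is at most $B^t$. This proves (A.3).

The cases $t=1$ and $t=2$ give the two variance bounds. If $H$ consists of thin coordinates, then (A.3) gives $t\le\log_2(4/m)\le\log_2n+2$. So there cannot be $\lfloor\log_2n\rfloor+3$ thin coordinates, and (A.3) applies to all of them together. $\square$

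**Lemma 15.** *There is a constant $C_2\ge\max\{1,C_1\}$ such that, if $md\ge C_2R$, then at least $3d/4$ of the variances are at most $C$, and*

$$g(A)\le mdq\Big[1-\big(1+q^\beta Y/d\big)^{-1/\beta}\Big]+CR. \tag{A.4}$$

*Here $q=Q(A)/(md)\in[c,C]$ and $Y=v_{\min}^{-\beta}+Cm^{-\beta}\ln(4/m)$.*

**Proof.** Since $R\ge dL/n$, Lemma 14 applies. The bounds on $q$ follow from (7b) when $C_2$ is large.

Within each class, $\|\mathbf x_i\|^2$ is a constant of size $O(d)$ plus $\langle\mathbf b,\mathbf y_i\rangle$, where $\|\mathbf b\|^2=O(d)$. By (6),

$$\sum_hv_h\le Cd+C\sqrt{dR/m}=O(d).$$

This proves the first assertion.

Let $H$ be the set of thin coordinates. Since $R\ge1/d$, we have $m\ge d^{-2}$, so $|H|\le d/4$ for large $d$. Let $\theta'$ minimize $\varphi(A,\cdot)$ among the prototypes whose weights vanish on $H$. Its other weights are $dv_h^{-\beta}/\sum_{l\notin H}v_l^{-\beta}$. The denominator is at least $cd$, so $\theta'$ is $C$-bounded. Also,

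$$\varphi(A,\theta')=mdV,\qquad V=\Big(\frac1d\sum_{h\notin H}v_h^{-\beta}\Big)^{-1/\beta}.$$

By (7a), $mdV\ge Q(A)-CR$.

Lemma 14 gives $\sum_{h\in H}v_h^{-\beta}\le Y$. Hence $\Psi(A)\ge md\,\psi(V)$, where $\psi(t)=(t^{-\beta}+Y/d)^{-1/\beta}$. Since $0\le\psi'\le1$, we get $\Psi(A)\ge md\,\psi(q)-CR$. This is (A.4). $\square$

We now prove the proposition. By (7b), $g(A)\le Q(A)\le C(md+R)$. This gives (8) when $md<C_2R$. Otherwise Lemma 14 gives $Y\le Cm^{-2\beta}$. The bracket in (A.4) is at most $\min\{1,CY/d\}$, and the first inequality in (8) follows.

For $\alpha<3$, the minimum in (8) is largest at $m=\tau$, where it equals $\Lambda$. For $\alpha\ge3$, it is at most 1.

If $m\ge\kappa$, both lemmas apply because $R=o(d)$. All variances are then at least $c\kappa^2$, and three quarters of them are at most $C$. Weights proportional to $(v_h+\varepsilon/|A|)^{-\beta}$ with sum $d$ are therefore $C_\kappa$-bounded. $\square$

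### A.4. Proof of Proposition 7

The proof of the first inequality in (8) used (R1) only through (6) for subsets of $A$. The only other property of $R$ that it used was $R\ge\max\{dL/n,1/d\}$. Since $1-2\beta>0$ and $dL/n\to0$, it suffices to prove (6) for all sets of mass at most $m_d$, with $R$ replaced by some $R'\to0$.

Condition on the labels and treat the two blocks of the matrix $(\mathbf y_i)$ separately. Choose $T\to\infty$ so slowly that

$$T^2\big(d/n+m_d\ln(e/m_d)\big)\to0.$$

Write each entry as its centered truncation at level $T$ plus a centered remainder. The fourth moments of the remainders tend to zero uniformly. By Theorem 1, their matrix has norm $o(\sqrt n)$ with high probability. The sum of any $t$ of its rows therefore has norm $o(\sqrt{tn})$.

For the truncated matrix, apply Hoeffding's inequality to the inner product of a unit vector with a sum of $t$ rows. Take a union bound over a $1/2$-net of at most $5^d$ unit vectors and over at most $(en/t)^t$ sets of rows. With probability at least $1-\sum_{t\ge1}e^{-d-t}$, every such sum has norm at most

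$$CT\sqrt{t\big(d+t\ln(en/t)\big)}.$$

This is $o(\sqrt{tn})$, uniformly for $t\le m_dn$. $\square$

### A.5. Proof of Proposition 10

(a) Pass to a subsequence on which $m/\tau$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, then (8) gives $g(A)\le o(\Lambda)$. So assume that $m$ is of order $\tau$. Lemmas 14 and 15 then apply. Sparsity gives $F_a\to1$, so $q\to1$ by (7b).

Fix $\eta>0$. By (R2) and (5), for large $d$, any interval of length $2t$ in any coordinate contains at most a fraction $\eta+(1+\eta)2f_{\max}t/m$ of $A$. Therefore

$$v_{\min}\ge\int_0^\infty2t\Big(1-\eta-(1+\eta)\frac{2f_{\max}t}{m}\Big)_+dt=\frac{(1-\eta)^3}{(1+\eta)^2}\,\frac{m^2}{12f_{\max}^2}.$$

Put $u=m^2/(12f_{\max}^2\tau^2)$ and $u'=v_{\min}/\tau^2$. We have shown that $u'\ge(1-o(1))u$. Also $Y/d=(u')^{-\beta}+o(1)$. By (A.4),

$$g(A)\le\sqrt{12}\,f_{\max}\Lambda\sqrt u\,\Big[1-\big(1+(u')^{-\beta}\big)^{-1/\beta}\Big]+o(\Lambda)\le\sqrt{12}\,f_{\max}\Lambda\,\chi(u)+o(\Lambda).$$

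This is at most $\lambda+o(\Lambda)$.

If $g(A)\ge\lambda-o(\Lambda)$, then both $u$ and $u'$ tend to $u_\alpha$. This gives the mass of a sliver. It also gives

$$\mathcal M(v)=q-\frac{g(A)}{md}\to(1-w_\alpha)^{\alpha-1}.$$

By (3), the weight of the coordinate with least variance is

$$\frac1d\big(\mathcal M(v)/v_{\min}\big)^\beta\to(1-w_\alpha)u_\alpha^{-\beta}=w_\alpha.$$

By Lemma 14, every other weight is $O(m^{-\beta}/d)=O(d^{-1/2})$. Finally, $\varepsilon/|A|=o(\tau^2)$, so including $\varepsilon$ changes all weights by factors $1+o(1)$, uniformly.

(b) Inside the interval of Definition 9(ii), choose $k$ disjoint intervals of length $\sqrt{12u_\alpha}\,\tau$. Let $A$ consist of the points whose coordinate $h$ lies in one given interval. By (R2) and (5), the empirical mass of every subinterval is $f_{\max}$ times its length, up to $o(\tau)$. Hence

$$m(A)=(1+o(1))f_{\max}\sqrt{12u_\alpha}\,\tau,$$

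and the mean squared distance from the midpoint is $(1+o(1))u_\alpha\tau^2$.

Let $z_h$ be the midpoint and $\omega_h=dw_\alpha$. For $l\ne h$, put $z_l=\mu_{1l}$ and $\omega_l=(1-w_\alpha)d/(d-1)$. By sparsity and (6), the mean of $\sum_{l\ne h}(x_{il}-z_l)^2$ over $A$ is $(1+o(1))d$. Thus

$$\frac{\varphi(A,\theta)}{m(A)d}\to w_\alpha^\alpha u_\alpha+(1-w_\alpha)^\alpha=(1-w_\alpha)^{\alpha-1}.$$

We also have $Q(A)=(1+o(1))m(A)d$, and the $\varepsilon$-term is $O(\varepsilon d^\alpha/n)=o(\Lambda)$. The claim follows from (11). $\square$

### A.6. Proof of Theorem 13

Here $K=1$, $f_{\max}=1/\sqrt{12}$, $R_0\le2$, and (5) holds. Choose $R\to\infty$ with $R=o(\rho_0^{1-2\beta})$, which implies $R=o(\Lambda)$, and fix regular samples. Define

$$\Phi(u)=\tfrac13\big[(1+u^\beta)^\alpha-u^{\alpha\beta}\big].$$

This function is increasing. With $w=1/(1+u^\beta)$,

$$\frac{\Phi(u)}{u}=\frac{1-(1-w)^\alpha}{3w(1-w)^{\alpha-1}}. \tag{A.5}$$

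By the discussion of (10), this ratio is greater than 1 for $u<u_\alpha$ and less than 1 for $u>u_\alpha$. It tends to $\alpha/3$ as $u\to\infty$.

**Lemma 16.** *Suppose that coordinate 1 has mean $z\in[-1,1]$ and variance $v=u\tau^2$ on the first cluster $A$. Suppose also that $u\ge u_\alpha/2$, $v\le\rho_0^2$ and $m(A)\ge\sqrt v/2$. After one iteration, the new variance, mass and mean satisfy*

$$v'=(1+o(1))\Phi(u)\tau^2,\qquad m'=(1+o(1))\sqrt{v'},\qquad z'=z+o(\sqrt v),$$

*uniformly over all such $A$.*

**Proof.** By (A.3), $m=m(A)$ is of order $\sqrt v$, and $v_h(A)\ge c$ for $h\ne1$. Let $\theta'$ minimize $\varphi(A,\cdot)$ subject to $\omega_1=0$. It is $C$-bounded by Lemma 15.

The prototype with center $0$ and equal weights on the coordinates $h\ne1$ has $D_1=O(1)$. Comparing $\theta'$ with it by (7a) gives $D_1(\theta')=O(R/m)$. Together with (7b), this gives $V:=\varphi(A,\theta')/(md)\to1$. Similarly, comparison with $\theta_1^*$ shows that the optimal prototype $\theta''$ of the complement, which is bounded, has $D_1(\theta'')=O(R)$.

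The optimal weight of dimension 1 in $A$ is $w=1/(1+(u/V)^\beta)$. The cost of a point under the optimal prototype of $A$ is

$$(dw)^\alpha(x_1-z)^2+(1-w)^\alpha\varphi_{\theta'}(\mathbf x).$$

Put $\Gamma=d[1-(1-w)^\alpha]$, which is of order $v^{-\beta}$. Our choice of $R$ gives $R=o(m\Gamma)$ and $R=o(md)$. By (A.2),

$$\varphi_{\theta''}(\mathbf x_i)-(1-w)^\alpha\varphi_{\theta'}(\mathbf x_i)=\Gamma+O(R/m)+\langle\mathbf b,\mathbf y_i\rangle,\qquad\|\mathbf b\|^2\le C\Big(\frac{\Gamma^2}d+\frac Rm\Big).$$

Let $e_i=\langle\mathbf b,\mathbf y_i\rangle/\Gamma$. By (R1), $n^{-1}\sum_ie_i^2\le\eta^3m$ for some $\eta\to0$. Apart from ties, point $i$ belongs to the new first cluster exactly when

$$(x_{i1}-z)^2<\rho^2(1+o(1)+e_i),\qquad \rho^2=\frac{\Gamma}{(dw)^\alpha}=3\tau^2\Phi(u/V).$$

By (A.5), $\Phi(u/V)=(1+o(1))\Phi(u)$, and $\rho$ is of order $\sqrt v$.

The points with $|e_i|>\eta$ have mass at most $\eta m$. Those that belong to the new cluster contribute at most $\rho^2(2\eta+\eta^2)m$ to $n^{-1}\sum_i(x_{i1}-z)^2$. Among all other points, the new cluster is sandwiched between two intervals with center $z$ and half-width $(1+o(1))\rho$.

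By (R2), every subinterval of $[z-2\rho,z+2\rho]$ has empirical mass equal to its length divided by $\sqrt{12}$, up to $o(m)$. The new mass, mean and variance are therefore $(1+o(1))\rho/\sqrt3$, $z+o(\rho)$ and $(1+o(1))\rho^2/3$. $\square$

Let $u_t\tau^2$ and $w_t$ be the variance and the weight of dimension 1 in the first cluster after $t$ iterations. By (R2), the initial cluster satisfies the hypotheses of Lemma 16, with $u_0=(1+o(1))\rho_0^2/(3\tau^2)\to\infty$. While these hypotheses hold, $w_t=1/(1+u_t^\beta)+o(1)$.

As long as $w_t<w_\alpha-\delta$, the value $u_t$ exceeds $u_\alpha$ by a fixed amount. Lemma 16 and (A.5) then give

$$(1-o(1))u_\alpha\le u_{t+1}\le\kappa u_t$$

for a constant $\kappa<1$ depending on $\delta$. The center moves by a total of $O(\rho_0)$, so the hypotheses of the lemma persist. The partition changes in each of these iterations, so the algorithm does not stop.

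The ratio $u_{t+1}/u_t$ is arbitrarily close to $\alpha/3$ while $u_t$ exceeds a sufficiently large constant. After that, a bounded number of iterations brings $w_t$ to $w_\alpha-\delta$. The total number is $(1+o(1))\ln u_0/\ln(3/\alpha)$, which is (14).

At that time $w_\alpha-\delta\le w_t\le w_\alpha+o(1)$, and the first cluster has mass $(1+o(1))\sqrt{u_t}\,\tau$. Its cost is $\Psi(A)=mdV(1-w_t)^{\alpha-1}$, so its gain is $(\chi(u_t)+o(1))\Lambda$. The gain of the complement is nonnegative because $K=1$. Since $J$ never increases, the final partition satisfies

$$J\le Q-(\chi(u_t)-o(1))\Lambda.$$

Neither cluster can become empty on the way, because a single cluster costs at least $Q-O(R)$ by (8).

The bound holds for every fixed $\delta$. Letting $\delta\to0$ gives $J\le Q-\lambda+o(\Lambda)$. By Theorem 11 with $K=1$, the final partition is near-optimal and consists of a sliver and its complement. $\square$
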